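\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amsthm,amssymb}

\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Aopt}{A_{opt}}
\newcommand{\Nopt}{N_{opt}}
\newcommand{\tw}{\tilde\omega}
\newcommand{\ta}{\tilde a}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newtheorem{policy}{Policy}
\newtheorem{remark}{Remark}

\begin{document}

\title{The Adaptive Gap of Time-constrained Influence Maximization Is
$O(\sqrt{\log \min\{K,T\}})$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In time-constrained adaptive influence maximization, a policy places $K$ seeds
while it watches an independent cascade unfold, and only the users reached
within $T$ rounds are counted. The adaptive gap is the largest factor by which
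such a policy can outperform the best seed set chosen in advance. Tong, Wang,
Dong and Li bounded this gap from below by a constant, while the elementary
upper bound is $\min\{K,T\}$. We prove that on every directed network the gap
is at most $4.5+3\sqrt{3\ln(\min\{K,T\}+1)}$. The bound does not depend on the
size of the network, and it holds for each user separately when the seeds are
sampled independently with the selection probabilities of the policy. It is
also asymptotically smaller than the bound $O(\log n/\log\log n)$ recently
obtained for $n$-node networks without a deadline. For a non-adaptive budget
$k=o(K/\sqrt{\ln(\min\{K,T\}+1)})$, we determine the worst-case ratio to be
$(1+o(1))K/k$.
\end{abstract}

\section{Introduction}
\IEEEPARstart{I}{nfluence} maximization (\textbf{IM}) asks for a small set of
users from which a cascade spreads as widely as possible \cite{kkt}. Two
refinements of the problem have received much attention. In Adaptive Influence
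Maximization (\textbf{AIM}), later seeds may depend on the results of earlier
ones \cite{gk}. In Time-constrained Influence Maximization (\textbf{TIM}), a
user counts only if reached before a deadline \cite{clz,liu}. Tong, Wang, Dong
and Li \cite{tong} combined the two into Time-constrained Adaptive Influence
Maximization (\textbf{TAIM}). They showed that even deciding when to seed is
computationally hard. A nearly optimal fixed seed set, on the other hand, is
easy to find. It is therefore natural to ask how much is lost by ignoring the
feedback altogether.

\textbf{Problem Formulation.} Given a budget $K$ and a deadline $T$, let
$\Aopt$ be the largest expected influence of a policy, and let $\Nopt(K)$ be
the largest expected influence of $K$ seeds launched at the start. The
\textit{adaptive gap} is the worst case of $\Aopt/\Nopt(K)$. It is bounded from
below in \cite[Lemma 2]{tong}. From above, no seeding step contributes more
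than $\Nopt(K)$, so the gap is at most $\min\{K,T\}$. We know of no better
upper bound in the literature that allows a deadline.

\textbf{A Key Obstacle.} Without a deadline, a policy can wait until each
cascade has ended. The inactive users then form a new instance, and marginal
gains never increase. The general upper bounds in \cite{dpv,ah} rely on this
structure. Under a deadline, seeds are placed while earlier cascades are still
running. A slow cascade can pass through the same edges as a fast one and yet
miss the deadline, and a candidate seed can become more valuable when another
cascade is seen to fail. Our analysis instead fixes one user and explores the
network backwards from that user. What the policy gains from its observations
becomes a covariance between two martingales, which we bound by an entropy
argument.

\textbf{Contributions.} Write $r=\min\{K,T\}$.
\begin{itemize}
\item We prove that the adaptive gap of TAIM is at most
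$4.5+3\sqrt{3\ln(r+1)}$ on all directed graphs
(Theorem~\ref{thm:gap}). The inequality holds user by user
(Theorem~\ref{thm:node}), so it extends to weighted users and to random edge
delays.
\item We compare $K$ adaptive seeds with $k\le K$ non-adaptive ones. For
$k=o(K/\sqrt{\ln(r+1)})$ our bound is tight, including its leading constant
(Corollary~\ref{cor:sharp}).
\item We deduce that the greedy seed set, launched at once, obtains an
$\Omega(1/\sqrt{\ln(r+1)})$ fraction of the adaptive optimum
(Corollary~\ref{cor:greedy}).
\end{itemize}
We do not settle whether the gap of TAIM is bounded by an absolute constant.
The best established lower bound is $(3+\sqrt5)/2$, inherited from \cite{ah}.
The larger value stated in \cite{tong} comes from a slip in evaluating a limit
(Remark~\ref{rem:lower}).

\textbf{Roadmap.} Sec.~\ref{sec:related} reviews earlier work, and
Sec.~\ref{sec:pre} fixes the model. The upper bound is proved in
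Sec.~\ref{sec:theory}, with one coupling argument deferred to the Appendix.
Sec.~\ref{sec:policy} gives the consequences for seeding, and
Sec.~\ref{sec:con} states what remains open.

\section{Related Work}
\label{sec:related}

\textbf{IM, TIM, and AIM.} The influence of a seed set is monotone and
submodular, with or without a deadline \cite{kkt,clz,liu}. The greedy rule is
therefore a $(1-1/e)$-approximation \cite{nwf}, and reverse sampling makes it
fast \cite{borgs}. Golovin and Krause \cite{gk} obtained the same ratio for AIM
under full-adoption feedback, where each cascade is observed to its end. Their
tool is adaptive submodularity, which fails under a deadline \cite{vl,tong}.
The policies proposed in \cite{vl,tong} for a general deadline are heuristics.

\textbf{Adaptive Gap.} The following results have no deadline. Under
full-adoption feedback, Chen and Peng \cite{cp} proved a lower bound of
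$e/(e-1)$ and constant upper bounds for arborescences and one-directional
bipartite graphs. D'Angelo, Poddar and Vinci \cite{dpv} proved the upper bound
$\lceil n^{1/3}\rceil$ for all graphs with $n$ nodes. The work closest to ours
is that of de Azevedo and Hennebelle \cite{ah}. They proved the upper bounds
$O(\log n/\log\log n)$ for directed graphs and $5\sqrt K$ for undirected
graphs, and the lower bound $(3+\sqrt5)/2$. Under myopic feedback, where only
the edges leaving a seed are observed, the gap is at most $4$ \cite{pc}, and in
fact at most $2e/(e-1)$ \cite{dpv2}.

\textbf{Techniques.} Comparing a policy with an independent sample drawn from
its selection probabilities is standard \cite{an,cp}, and \cite{ah} makes this
comparison user by user. Our reverse search is the depth-limited reverse
sampling of \cite{borgs,tong}, used here only for analysis. The race in
Lemma~\ref{lem:race} is a discrete form of the competing growth of
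H\"aggstr\"om and Pemantle \cite{hp}. It assembles one configuration from two
independent ones along a decision tree, as in Gladkov \cite{gladkov}. Entropy
estimates along an exploration have been used in percolation by Dewan and
Muirhead \cite{dm}. The new steps are the comparison of martingale increments
in Lemma~\ref{lem:guard} and its combination with Lemma~\ref{lem:entropy}.

\section{Preliminaries}
\label{sec:pre}

\subsection{Diffusion Model}
The network is a finite directed graph $G=(V,E)$ with $n$ nodes and a
probability $p_e\in(0,1]$ on each edge. We use the live-edge description of the
independent cascade model \cite{kkt}. A \textit{configuration}
$\omega\in\{0,1\}^E$ has independent coordinates with $\Pr[\omega_e=1]=p_e$.
The edge $e$ is \textit{live} if $\omega_e=1$ and \textit{dead} otherwise. We
write $d_\omega(S,v)$ for the least number of edges on a live path from the set
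$S$ to the node $v$, and set it to $\infty$ if there is no such path.

\subsection{Seeding Process and Policy}
\begin{definition}[\textbf{Policy}]
In each seeding step $t=0,\dots,T-1$, a \textit{policy} selects a possibly
empty set $S_t\subseteq V$, subject to $\sum_t|S_t|\le K$. A diffusion round
follows each step, so a node $v$ becomes active at time
$\min_t\,(t+d_\omega(S_t,v))$. The set $S_t$ is a function of the earlier
selections and of the states of the edges leaving the nodes that were active by
time $t-1$.
\end{definition}

This gives a policy at least the information that it has in \cite{tong}.
Randomization does not raise the optimum, so we consider deterministic
policies. We may also assume that a policy never selects an active node.

\begin{definition}[\textbf{History}]
A \textit{history} $\psi$ of a policy is a record, having positive probability,
of all observations made before a step in which the policy selects a nonempty
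set. We denote this step by $t_\psi$ and the selected set by $S_\psi$. Further,
$A_\psi$ is the set of nodes that the earlier seeds have activated by time
$t_\psi$, and $D_\psi$ is the set of observed edges.
\end{definition}

The history $\psi$ occurs exactly when $\omega$ agrees with the recorded states
on $D_\psi$. We also write $\psi$ for this event. The head of an edge recorded
as live belongs to $A_\psi$.

\subsection{Problem Formulation}
Let $f(\pi)$ be the expected number of nodes active at time $T$ under the
policy $\pi$. A set $S$ launched at time $0$ has influence
$f(S)=\sum_{u\in V}\Pr[d_\omega(S,u)\le T]$. Put $\Aopt=\max_\pi f(\pi)$ and
$\Nopt(k)=\max_{|S|\le k}f(S)$.

\begin{problem}[\textbf{Adaptive Gap of TAIM}]
For integers $K,T\ge1$, bound $\Aopt/\Nopt(K)$ over all networks.
\end{problem}

\begin{remark}[\textbf{Special Cases}]
\label{rem:special}
If $T\ge Kn$, a policy can place one seed every $n$ rounds and observe each
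cascade to its end, and the deadline does not affect $f(S)$. Hence an upper
bound for TAIM also applies to AIM with full-adoption feedback. Conversely, the
lower bound $(3+\sqrt5)/2\approx2.618$ on the supremum of the full-adoption gap
\cite[Theorem 4]{ah} also applies to TAIM.
\end{remark}

\begin{remark}[\textbf{The Lower Bound of \cite{tong}}]
\label{rem:lower}
Lemma 2 of the arXiv version of \cite{tong} states the lower bound
$(e^2-2)/(e-1)\approx3.14$. Its proof computes the adaptive and non-adaptive
influence on a line with $2N+1$ nodes. Divided by $2N$, the two expressions
obtained there tend to $1-2e^{-2}$ and $1-e^{-1}$. The example therefore gives
$(e^2-2)/(e(e-1))\approx1.154$. We neither prove nor refute the value $3.14$.
\end{remark}

\section{Theoretical Analysis}
\label{sec:theory}

\subsection{Adaptive Gap}
\begin{theorem}
\label{thm:gap}
For every instance of TAIM, with $r=\min\{K,T\}$,
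\[
\Aopt\le\Big(\frac92+3\sqrt{3\ln(r+1)}\Big)\Nopt(K).
\]
More generally, for every integer $1\le k\le K$ and every $\epsilon\in(0,1)$,
\begin{equation}
\label{eq:gap}
(1-\epsilon)\Aopt\le
\Big(\frac Kk+2+2\sqrt{\frac{\ln(r+1)}{\epsilon}}\Big)\Nopt(k).
\end{equation}
\end{theorem}

We derive this from a statement about a single node.

\begin{theorem}
\label{thm:node}
Let $\pi$ be a policy that selects a nonempty set in at most $r\ge1$ steps of
any run, and let $x_v$ be the probability that it selects $v$. For
$s\in(0,1]$, let $Z$ contain each node $v$ with probability $sx_v$,
independently of the other nodes and of $\omega$. Fix $u\in V$. Let $q$ be the
probability that $u$ is active at time $T$ under $\pi$, and let
$y=\Pr[d_\omega(Z,u)\le T]$. Then for every $\epsilon\in(0,1)$,
\[
(1-\epsilon)\,q\le
\Big(\frac1s+2+2\sqrt{\frac{\ln(r+1)}{\epsilon}}\Big)\,y .
\]
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:gap}]
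Apply Theorem~\ref{thm:node} to an optimal policy with $s=k/K$, and sum over
$u$. This gives (\ref{eq:gap}) with $\E[f(Z)]$ in place of $\Nopt(k)$.

The inclusion probabilities of $Z$ sum to at most $k$, so
$\E[f(Z)]\le\Nopt(k)$ by pipage rounding \cite{ccpv}. Indeed, since $f$ is
submodular, $\E[f(Z)]$ is convex along any line that moves probability from one
node to another. We can thus reach a vector with the same sum and at most one
fractional entry without decreasing the expectation. Rounding that entry up
gives a set of at most $k$ nodes, and $f$ is monotone.

The first inequality is the case $k=K$, $\epsilon=1/3$.
\end{proof}

The rest of this section proves Theorem~\ref{thm:node}. We keep its notation
and put $L=\ln(r+1)$.

\subsection{Reverse Search}
We credit the activation of $u$ to the first selected set that reaches $u$ by
the deadline. Let $\omega^\psi$ be $\omega$ with all edges of $D_\psi$ made
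dead, and define the event
\[
F_\psi=\psi\cap\big\{d_{\omega^\psi}(S_\psi,u)\le T-t_\psi<
d_{\omega^\psi}(A_\psi,u)\big\}.
\]
Note that $\omega^\psi$ is independent of the event $\psi$.

\begin{lemma}
\label{lem:first}
The events $F_\psi$ are disjoint, and $\sum_\psi\Pr[F_\psi]=q$.
\end{lemma}
\begin{proof}
Suppose that $\psi$ occurs, and let $t=t_\psi$. We claim that the seeds
selected before step $t$ reach $u$ by time $T$ if and only if
$d_{\omega^\psi}(A_\psi,u)\le T-t$. The condition is sufficient, because these
seeds reach every node of $A_\psi$ by time $t$. For necessity we may assume
$u\notin A_\psi$. Take a live path on which an earlier seed reaches $u$ by time
$T$, and let $w$ be its last node in $A_\psi$. The successor of $w$ is not in
$A_\psi$, so $w$ was not active by time $t-1$. The part of the path after $w$
therefore has at most $T-t$ edges, and none of them is in $D_\psi$.

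If the earlier seeds do not reach $u$ by time $T$, then every live path of at
most $T-t$ edges from $S_\psi$ to $u$ avoids $A_\psi$, and so is live in
$\omega^\psi$. Thus $F_\psi$ is the event that $\psi$ occurs and $S_\psi$ is
the first selected set that reaches $u$ by time $T$.
\end{proof}

\begin{definition}[\textbf{Reverse Search}]
Give $u$ the label $\ell(u)=0$, and leave the other nodes unlabeled
($\ell=\infty$). While there is an unexamined edge whose head has a label at
most $T-1$, do the following.
\begin{itemize}
\item Take such an edge $(w,z)$ with $\ell(z)$ smallest, breaking ties by a
fixed order, and obtain an answer $0$ or $1$ for it.
\item If the answer is $1$ and $w$ is unlabeled, set $\ell(w)=\ell(z)+1$.
\end{itemize}
\end{definition}

The labels of the heads of successive edges never decrease. In particular,
$\ell(w)\le\ell(z)+1$ for every edge $(w,z)$ answered by $1$. If the answers
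are read from $\omega$, the search labels exactly the nodes $v$ with
$d_\omega(v,u)\le T$, and the label is this distance.

The sequences of answers, called \textit{transcripts}, form a binary tree with
root $o$. At a transcript $h$ that is not a leaf, the search examines an edge
$e(h)$ and moves to $h0$ or $h1$. We put $p_h=p_{e(h)}$. For $D\subseteq E$,
let $P_D(h)$ be the probability of visiting $h$ when the edges of $D$ are
answered by $0$ and the others according to $\omega$. We abbreviate
$P=P_\emptyset$ and $P_\psi=P_{D_\psi}$. A transcript $h$ is
\textit{branching} if it is not a leaf, $P(h)>0$ and $p_h<1$.

Let $\Phi_\psi$ be the set of leaves at which
\[
\min_{v\in S_\psi}\ell(v)\le T-t_\psi<\min_{v\in A_\psi}\ell(v),
\]
and let $g_\psi(h)$ be the probability under $P_\psi$ of ending in $\Phi_\psi$,
given that $h$ is visited. Then $g_\psi$ is a $P_\psi$-martingale, and
Lemma~\ref{lem:first} gives
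\begin{equation}
\label{eq:q}
\sum_\psi\Pr[\psi]\,g_\psi(o)=q .
\end{equation}
We call $\psi$ \textit{open} at $h$ if $P_\psi(h)>0$ and $0<g_\psi(h)<1$. A
history that is open at $h$ is open at every ancestor of $h$, and no history is
open at a leaf. The next lemma lets us follow all open histories in a single
search. Below, the event $h$ means that the search on $\omega$ visits $h$.

\begin{lemma}
\label{lem:open}
Suppose that $h=o$, or that $P_\psi(h)>0$ and $\psi$ is open at the parent of
$h$. Then
\begin{align}
\Pr[\psi\cap h]&=\Pr[\psi]\,P_\psi(h), \label{eq:joint1}\\
\Pr[F_\psi\cap h]&=\Pr[\psi]\,P_\psi(h)\,g_\psi(h). \label{eq:joint2}
\end{align}
In particular, $P(h)>0$.
\end{lemma}
\begin{proof}
Let $(w,z)$ be the edge examined at a proper ancestor $h'$ of $h$. If
$\ell(z)\ge T-t_\psi$, then no further label at most $T-t_\psi$ can be
assigned, so membership in $\Phi_\psi$ is already decided at $h'$. This is
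impossible because $\psi$ is open at $h'$. Hence $\ell(z)<T-t_\psi$. Since
$g_\psi(h')>0$, it follows that $z\notin A_\psi$, and so $\psi$ does not record
$(w,z)$ as live.

Consequently, on the event $\psi$, the configurations $\omega$ and
$\omega^\psi$ agree on all edges examined on the way to $h$. The search on one
of them visits $h$ exactly when the search on the other does. Both identities
now follow from the independence of $\psi$ and $\omega^\psi$.
\end{proof}

\subsection{Racing against the Sample}
We measure a set $S$ by the probability that it reaches $u$ by the deadline and
strictly before $Z$ does, when both start at time $0$:
\[
c(S)=\Pr\big[d_\omega(S,u)\le T,\ d_\omega(S,u)<d_\omega(Z,u)\big].
\]

\begin{lemma}
\label{lem:budget}
$\sum_\psi\Pr[\psi]\,c(S_\psi)\le y/s$.
\end{lemma}
\begin{proof}
We have $c(S)\le\sum_{v\in S}c(\{v\})$, and no node is selected twice. The left
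side is therefore at most $\sum_v x_v c(\{v\})$. Consider the event that
$v\in Z$, $d_\omega(v,u)\le T$ and
$d_\omega(v,u)<d_\omega(Z\setminus\{v\},u)$. By independence, its probability
is at least $sx_vc(\{v\})$. These events are disjoint for different $v$, and
each implies $d_\omega(Z,u)\le T$.
\end{proof}

To bound $c(S)$ from below, we let $Z$ spread in its own configuration. Let
$\tw$ be a copy of $\omega$ independent of $(\omega,Z)$, and put
$\ta(v)=d_{\tw}(Z,v)$.

\begin{lemma}
\label{lem:race}
For every $S\subseteq V$, the value $c(S)$ is at least the probability that
$\omega$ contains a live path $v_0,\dots,v_j$ with $v_0\in S$, $v_j=u$,
$j\le T$, and $\ta(v_i)>i$ for all $0\le i\le j$.
\end{lemma}
\begin{proof}
The coupling is given in the Appendix.
\end{proof}

The following variant of the reverse search finds such paths.

\begin{definition}[\textbf{Guarded Search}]
An edge $(w,z)$ with a labeled head is \textit{threatened} if
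$\ta(w)+1+\ell(z)\le T$. For $D\subseteq E$, the \textit{guarded search} is the
reverse search in which an edge $e$ is answered by $1$ if and only if
$e\notin D$, $\omega_e=1$ and $e$ is not threatened. Let $\mathcal G_D(h)$ be
the event that $\ta(u)>T$ and the guarded search visits $h$. For $P_D(h)>0$,
put
\[
\gamma_D(h)=\Pr[\mathcal G_D(h)]/P_D(h).
\]
\end{definition}

For $P(h)>0$, let $y(h)=\Pr[d_\omega(Z,u)\le T\mid h]$. This is a
$P$-martingale with $y(o)=y$. For a branching $h$, put
$\Delta(h)=y(h1)-y(h0)$. The main point of the next lemma is part (c), in which
the same quantity $\Delta(h)$ bounds the increment of $\gamma_D$ for every $D$.

\begin{lemma}
\label{lem:guard}
Let $D\subseteq E$.
\begin{itemize}
\item[(a)] $\gamma_D$ is a nonnegative $P_D$-martingale with $\gamma_D(o)=1-y$.
\item[(b)] If $P(h)>0$, then $\gamma_\emptyset(h)=1-y(h)$. If also $P_D(h)>0$,
then $\gamma_D(h)\le1$.
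\item[(c)] If $h$ is branching, $P_D(h)>0$ and $e(h)\notin D$, then
\[
0\le\gamma_D(h0)-\gamma_D(h1)\le\Delta(h).
\]
\item[(d)] If $\Phi$ is a set of leaves, at each of which some node of $S$ is
labeled, then $c(S)\ge\sum_{h\in\Phi}\Pr[\mathcal G_D(h)]$.
\end{itemize}
\end{lemma}
\begin{proof}
Call $h$ \textit{safe} if $\ta(v)+\ell(v)>T$ for every node $v$ labeled at $h$.
This is a property of $(Z,\tw)$. On $\mathcal G_D(h)$ the transcript $h$ is
safe, because every label other than that of $u$ was assigned through an edge
that is not threatened. Conversely, if $h$ is safe, then $\ta(u)>T$ and no edge
answered by $1$ in $h$ is threatened. Moreover,
\begin{equation}
\label{eq:dead}
\text{$h$ safe and $e$ threatened at $h$}\ \Longrightarrow\ \tw_e=0,
\end{equation}
since otherwise the head $z$ of $e$ would satisfy $\ta(z)+\ell(z)\le T$.

Let $\Theta(h)$ be the set of threatened edges that are answered by $0$ in $h$.
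Given $(Z,\tw)$, the guarded search gives these answers with certainty. Hence,
whenever $P_D(h)>0$,
\begin{equation}
\label{eq:density}
\frac{\Pr[\mathcal G_D(h)\mid Z,\tw]}{P_D(h)}
=\one\{h\text{ safe}\}\prod_{e\in\Theta(h)\setminus D}\frac1{1-p_e}.
\end{equation}

(a) Suppose that $\ta(u)>T$. By (\ref{eq:dead}), the guarded search almost
surely never meets a threatened edge with $p_e=1$. It also never answers $1$ on
$D$. So $\Pr[\mathcal G_D(h)]=0$ whenever $P_D(h)=0$. Since $\mathcal G_D(h)$
is the disjoint union of $\mathcal G_D(h0)$ and $\mathcal G_D(h1)$, the ratio
$\gamma_D$ is a martingale. Its initial value is $\Pr[\ta(u)>T]=1-y$.

(b) Both $\gamma_\emptyset(h)$ and $1-y(h)$ are $P$-martingales, so it suffices
to compare them at a leaf $h$ with $P(h)>0$. There, $1-y(h)$ is the probability
that $Z$ contains no labeled node. Condition on $Z$. If $Z$ contains a labeled
node, then $h$ is not safe. We show that otherwise the right side of
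(\ref{eq:density}), with $D=\emptyset$, has mean $1$.

We first claim that $h$ is then safe if and only if $\tw_e=0$ for all
$e\in\Theta(h)$. One direction is (\ref{eq:dead}). For the other, suppose that
$h$ is not safe, and choose a labeled node $z$ with $\ta(z)+\ell(z)\le T$ and
$\ta(z)$ smallest. As $z\notin Z$, we have $\ta(z)\ge1$ and $\ell(z)\le T-1$.
Let $e=(w,z)$ be the last edge of a shortest $\tw$-live path from $Z$ to $z$.
It is threatened, and it has been examined because $h$ is a leaf. Had its
answer been $1$, the node $w$ would be labeled with $\ta(w)+\ell(w)\le T$,
contrary to the choice of $z$. So $e\in\Theta(h)$ and $\tw_e=1$, which proves
the claim.

The right side of (\ref{eq:density}) therefore equals
$\prod_{e\in\Theta(h)}(1-\tw_e)/(1-p_e)$. Reveal $\tw$ edge by edge in a
forward breadth-first search from $Z$. When an edge $(w,z)$ is about to be
revealed, $\ta(w)$ is known, and hence so is whether the edge belongs to
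$\Theta(h)$. Every edge of $\Theta(h)$ is revealed at some point, and its
factor then has conditional mean $1$. So the product has mean $1$.

Finally, (\ref{eq:density}) gives $\gamma_D(h)\le\gamma_\emptyset(h)\le1$.

(c) Define
\[
I_D=\Pr[\mathcal G_D(h)\text{ and $e(h)$ is threatened}]/P_D(h).
\]
The state $\omega_{e(h)}$ is independent of $(Z,\tw)$ and of the earlier
answers. Therefore
\begin{align*}
\gamma_D(h1)&=\gamma_D(h)-I_D,\\
\gamma_D(h0)&=\gamma_D(h)-I_D+I_D/(1-p_h).
\end{align*}
The difference is $I_D/(1-p_h)\ge0$. By (\ref{eq:density}), we have
$I_D\le I_\emptyset$. By (b), the difference for $D=\emptyset$ is $\Delta(h)$.

(d) Suppose that $\mathcal G_D(h)$ occurs and that $v_0\in S$ has label $j$ at
$h$. The edges that assigned the labels form an $\omega$-live path
$v_0,\dots,v_j=u$ with $j\le T$ and $\ell(v_i)=j-i$. Since $h$ is safe,
$\ta(v_i)>T-j+i\ge i$. The events $\mathcal G_D(h)$ are disjoint for different
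leaves, so Lemma~\ref{lem:race} applies.
\end{proof}

Taking $D=\emptyset$ in (c) shows that $\Delta(h)\ge0$ at every branching $h$.

\subsection{An Entropy Bound}
Let $h$ be branching, and let $\Psi(h)$ be the set of histories $\psi$ that are
open at $h$ and satisfy $e(h)\notin D_\psi$. Writing $z_+=\max\{z,0\}$, define
\[
\rho(h)=\sum_{\psi\in\Psi(h)}\Pr[\psi\mid h]\,
\big(g_\psi(h1)-g_\psi(h0)\big)_+ .
\]
This measures how much the edge $e(h)$ helps the seed sets of the policy. The
next lemma is the only place where the number of seeding steps is used.

\begin{lemma}
\label{lem:entropy}
For every branching $h$ we have $\rho(h)\le1$, and
\[
\sum_{h\text{ branching}}P(h)\,p_h(1-p_h)\,\rho(h)^2\le4Lq .
\]
\end{lemma}
\begin{proof}
Fix a branching $h$. For $\psi\in\Psi(h)$, write $w_\psi=\Pr[\psi\mid h]$. By
Lemma~\ref{lem:open},
\begin{equation}
\label{eq:weight}
P(h)\,w_\psi=\Pr[\psi]\,P_\psi(h).
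\end{equation}
Since $e(h)\notin D_\psi$, the same lemma gives
$w_\psi g_\psi(h1)=\Pr[F_\psi\mid h1]$. At most $r$ histories occur in any run,
and at most one of the events $F_\psi$ does. Hence
\begin{equation}
\label{eq:two}
\sum_{\psi\in\Psi(h)}w_\psi\le r,\qquad
\sum_{\psi\in\Psi(h)}w_\psi\,g_\psi(h1)\le1 .
\end{equation}
The second inequality implies $\rho(h)\le1$.

For $z\in[0,1]$, let $\phi(z)=(z+1/r)\ln(1+rz)-z$. Then $\phi(0)=\phi'(0)=0$,
$\phi''(z)=1/(z+1/r)$ and $\phi(1)\le L$. Put
\begin{align*}
J_\psi(h)={}&p_h\,\phi(g_\psi(h1))+(1-p_h)\,\phi(g_\psi(h0))\\
&-\phi(g_\psi(h)).
\end{align*}
By convexity, $J_\psi(h)\ge0$. If $g_\psi(h0)<g_\psi(h1)$, then
$\phi''\ge1/(g_\psi(h1)+1/r)$ between these two values. In all cases, then,
\[
J_\psi(h)\ge\frac{p_h(1-p_h)}2\cdot
\frac{\big(g_\psi(h1)-g_\psi(h0)\big)_+^2}{g_\psi(h1)+1/r}.
\]
By (\ref{eq:two}), $\sum_{\psi\in\Psi(h)}w_\psi(g_\psi(h1)+1/r)\le2$. The
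Cauchy--Schwarz inequality now yields
\begin{equation}
\label{eq:local}
p_h(1-p_h)\,\rho(h)^2\le4\sum_{\psi\in\Psi(h)}w_\psi J_\psi(h).
\end{equation}

For a fixed $\psi$, the process $\phi(g_\psi)$ is a nonnegative
$P_\psi$-submartingale. Its expected final value is $g_\psi(o)\phi(1)$, because
$g_\psi$ ends in $\{0,1\}$. Its expected increments therefore satisfy
\[
\sum_{h:\ \psi\in\Psi(h)}P_\psi(h)\,J_\psi(h)\le L\,g_\psi(o).
\]
Multiply (\ref{eq:local}) by $P(h)$, sum over $h$, and use (\ref{eq:weight})
and (\ref{eq:q}).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:node}}
Let $\delta=\sqrt{\epsilon/L}$. A transcript $h$ with $P(h)>0$ is
\textit{heavy} if $y(h)\ge\delta$. It is \textit{light} if neither $h$ nor any
ancestor of $h$ is heavy. Let $\mathcal B$ be the set of light branching
transcripts, and let $\eta$ be the probability that the search on $\omega$
visits a heavy transcript. Put
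\[
\Lambda=\sum_{h\in\mathcal B}P(h)\,p_h(1-p_h)\,\rho(h)\,\Delta(h).
\]

\begin{lemma}
\label{lem:cov}
$q(1-y)\le y/s+\eta+\Lambda$.
\end{lemma}
\begin{proof}
Fix $\psi$, and write $g=g_\psi$ and $\gamma=\gamma_{D_\psi}$. Run the search
under $P_\psi$, with expectation $\E_\psi$. Let $\tau$ be the first transcript
that is heavy or at which $\psi$ is not open. By Lemma~\ref{lem:open}, every
transcript visited up to and including $\tau$ has positive probability under
$P$.

Both $g$ and $\gamma$ are martingales. At a transcript $h$ before $\tau$, the
next step is deterministic unless $h\in\mathcal B$ and $\psi\in\Psi(h)$. In
that case the expected increment of the product $g\gamma$ is
\begin{align*}
&p_h(1-p_h)\big(g(h1)-g(h0)\big)\big(\gamma(h1)-\gamma(h0)\big)\\
&\qquad\ge-p_h(1-p_h)\big(g(h1)-g(h0)\big)_+\Delta(h),
\end{align*}
by Lemma~\ref{lem:guard}(c). Sum these increments up to $\tau$, multiply by
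$\Pr[\psi]$, and sum over $\psi$. By (\ref{eq:q}), (\ref{eq:weight}) and
$\gamma(o)=1-y$,
\begin{equation}
\label{eq:lower}
\sum_\psi\Pr[\psi]\,\E_\psi[g(\tau)\gamma(\tau)]\ge q(1-y)-\Lambda .
\end{equation}

We now bound the left side from above. If $\tau$ is not heavy, then
$g(\tau)\in\{0,1\}$, and $g(\tau)=1$ forces the search to end in $\Phi_\psi$.
Continuing the martingale $\gamma$ to the leaves and applying
Lemma~\ref{lem:guard}(d), we get
\begin{align*}
&\E_\psi[g(\tau)\gamma(\tau)\one\{\tau\text{ not heavy}\}]\\
&\qquad\le\sum_{h\in\Phi_\psi}\Pr[\mathcal G_{D_\psi}(h)]\le c(S_\psi).
\end{align*}
By Lemma~\ref{lem:budget}, these terms contribute at most $y/s$ to
(\ref{eq:lower}).

If $\tau=h$ is heavy, then $h$ is the first heavy transcript on its branch, and
$\gamma(h)\le1$ by Lemma~\ref{lem:guard}(b). By (\ref{eq:joint2}), the total
contribution of this $h$ is at most $\sum_\psi\Pr[F_\psi\cap h]\le P(h)$. The
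sum of $P(h)$ over the first heavy transcripts is $\eta$.
\end{proof}

\begin{lemma}
\label{lem:energy}
$\eta+\Lambda\le y+2y/\delta+\delta^2Lq$.
\end{lemma}
\begin{proof}
Let $\mathcal B_1$ consist of those $h\in\mathcal B$ for which $h1$ is heavy,
and let $\mathcal B_0=\mathcal B\setminus\mathcal B_1$. Since $\rho(h)\le1$ and
$\Delta(h)\le y(h1)$, a transcript $h\in\mathcal B_1$ contributes at most
$P(h1)\,y(h1)$ to $\Lambda$. Each such $h1$ is the first heavy transcript on
its branch, so the events $h1$ are disjoint. Thus $\mathcal B_1$ contributes at
most $y$.

Let $\chi(z)=2z/\delta-z^2/\delta^2$ for $0\le z\le\delta$, and $\chi(z)=1$ for
$z\ge\delta$. This function is concave and nonnegative, so $\chi(y(h))$ is a
nonnegative $P$-supermartingale. For $h\in\mathcal B_0$ we have
$y(h0)\le y(h1)<\delta$, and its expected decrease at $h$ is exactly
$p_h(1-p_h)\Delta(h)^2/\delta^2$. Stopping at the first heavy transcript, or
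else at a leaf, gives
\begin{equation}
\label{eq:chi}
\eta+\sum_{h\in\mathcal B_0}P(h)\,p_h(1-p_h)\frac{\Delta(h)^2}{\delta^2}
\le\chi(y)\le\frac{2y}\delta .
\end{equation}
On $\mathcal B_0$, use
$\rho(h)\Delta(h)\le\delta^2\rho(h)^2/4+\Delta(h)^2/\delta^2$. The first terms
contribute at most $\delta^2Lq$ by Lemma~\ref{lem:entropy}. The second terms,
together with $\eta$, are bounded by (\ref{eq:chi}).
\end{proof}

By Lemmas~\ref{lem:cov} and \ref{lem:energy} and $qy\le y$,
\[
q\le\Big(\frac1s+2+\frac2\delta\Big)y+\delta^2Lq .
\]
Since $\delta^2L=\epsilon$, this is Theorem~\ref{thm:node}.\hfill$\square$

\section{Seeding Policy Design}
\label{sec:policy}
Theorem~\ref{thm:gap} gives a guarantee for the non-adaptive baseline of
\cite{tong}.

\begin{policy}[\textbf{Non-adaptive Greedy Policy}]
Choose $K$ nodes by applying the greedy rule to $f(S)$, and launch all of them
at time $0$.
\end{policy}

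\begin{corollary}
\label{cor:greedy}
Let $r=\min\{K,T\}$ and fix $\epsilon>0$. The greedy policy can be implemented
in polynomial time so that, with high probability, its seed set $S$ satisfies
\[
f(S)\ge\frac{1-1/e-\epsilon}{4.5+3\sqrt{3\ln(r+1)}}\,\Aopt .
\]
\end{corollary}
\begin{proof}
With $f$ estimated by sampling, the greedy rule finds in polynomial time, with
high probability, a set with $f(S)\ge(1-1/e-\epsilon)\Nopt(K)$; see \cite{nwf}
and \cite[Lemma 4]{tong}. Apply Theorem~\ref{thm:gap}.
\end{proof}

When the non-adaptive budget is somewhat smaller than $K$, the worst-case
advantage of a policy is asymptotically the ratio of the budgets.

\begin{corollary}
\label{cor:sharp}
Let $r=\min\{K,T\}$, and let the parameters vary so that
$1\le k=o(K/\sqrt{\ln(r+1)})$. Then the supremum of $\Aopt/\Nopt(k)$ over all
networks is $(1+o(1))K/k$.
\end{corollary}
\begin{proof}
Take $\epsilon=(k\sqrt{\ln(r+1)}/K)^{2/3}=o(1)$ in (\ref{eq:gap}). Then
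$\sqrt{\ln(r+1)/\epsilon}=\epsilon K/k$, and $K/k\to\infty$. This gives the
upper bound. A network of $K$ isolated nodes has ratio $K/k$.
\end{proof}

\begin{remark}[\textbf{Weights and Delays}]
Theorem~\ref{thm:node} concerns one node at a time, so Theorem~\ref{thm:gap}
remains true for nonnegative node weights. It also remains true when each edge
has an independent delay $X_e\in\{1,2,\dots\}\cup\{\infty\}$ and the policy
observes the transmissions completed so far. To see this, replace $e$ by
internally disjoint paths of lengths $1,\dots,T$. Give the first edge of the
path of length $j$ the probability $\Pr[X_e=j\mid X_e\ge j]$ and its other
edges the probability $1$, omitting the path if $\Pr[X_e=j]=0$. The length of
the shortest live path has the law of $X_e$, with values above $T$ replaced by
$\infty$. The policy can be run in the new graph, and $Z$ contains only
original nodes. Now sum Theorem~\ref{thm:node} over the original nodes and
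round as before.
\end{remark}

\section{Conclusion}
\label{sec:con}
We have shown that, under any deadline, adaptive seeding improves on the best
fixed seed set by a factor of at most $4.5+3\sqrt{3\ln(\min\{K,T\}+1)}$. The
best established lower bound is the constant $(3+\sqrt5)/2$, so it remains open
whether the adaptive gap of TAIM grows at all. In our proof the growth comes
only from Lemma~\ref{lem:entropy}, which pays for the uncertainty about which
seeding step succeeds.

\appendices
\section{Proof of Lemma~\ref{lem:race}}
Condition on $Z$. We build a configuration $\xi$ from $\omega$ and $\tw$ by a
race between two colors.

\textbf{Construction.} At time $0$, color $Z$ red and $S\setminus Z$ blue. In
round $i+1$, every node colored at time $i$ reads the states of its outgoing
edges, from $\tw$ if it is red and from $\omega$ if it is blue. An uncolored
node that is the head of a live edge just read is colored at time $i+1$. It
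becomes red if at least one such edge has a red tail, and blue otherwise.
Continue until no new node is colored. Let $\xi$ consist of the states that
were read, completed by $\omega$ on the remaining edges.

Each edge is read at most once, and the choice between $\omega_e$ and $\tw_e$
is made before either is inspected. Hence, given $Z$, the configuration $\xi$
has the law of $\omega$.

\textbf{Colors and Distances.} A node $v$ is colored at time
$d_\xi(S\cup Z,v)$. If this number is finite and equals $d_\xi(Z,v)$, then $v$
is red. Indeed, every node on a shortest $\xi$-live path from $Z$ to $v$ has
the same property, and ties go to red, so the claim follows by induction along
the path. Therefore, if $u$ is blue by time $T$, then $d_\xi(S,u)\le T$ and
$d_\xi(S,u)<d_\xi(Z,u)$.

\textbf{The Blue Path.} A node colored red at time $i$ has $\ta\le i$, since it
is reached from $Z$ through edges read from $\tw$. Suppose that
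$v_0,\dots,v_j$ is a path as in the lemma. As $\ta(v_0)>0$, the node $v_0$ is
blue at time $0$. If $v_i$ is blue by time $i$, it reads the edge to $v_{i+1}$
from $\omega$, so $v_{i+1}$ is colored by time $i+1$. That color cannot be red,
because $\ta(v_{i+1})>i+1$. By induction, $u$ is blue by time $j\le T$.
Averaging over $Z$ proves the lemma.\hfill$\square$

\end{document}
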